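\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}
\usepackage{framed}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rcg}{\rho_{\operatorname{cg}}}
\newcommand{\Dkl}{D_{\operatorname{KL}}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
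\newtheorem{remark}{Remark}

\begin{document}

\title{Observational entropy with faithful priors: a dimension-free Petz recovery inequality and its optimal converse in the commuting case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The excess of observational entropy over von Neumann entropy measures how well a quantum state is described by the coarse-grained state retrodicted from measurement statistics. Buscemi, Schindler, and \v{S}afr\'anek made this precise, for the uniform prior, by a two-sided inequality. Here we extend its lower bound and sharpen its upper bound. For every faithful prior we bound the excess from below by an explicit function of the fidelity between the state and its ordinary, unrotated Petz retrodiction. This function depends on neither the dimension nor any spectrum, and is within a factor $1.4$ of the best such function. In finite dimension we also show that, for every non-uniform faithful prior, a lower bound by a positive multiple of the relative entropy fails for some measurement, whichever state-independent recovery channel is used. Finally, again in finite dimension, we replace the Fannes--Audenaert upper bound by the optimal one whenever state and prior commute, which covers the uniform prior. Without commutativity we prove the same upper bound up to an additive $0.31$ times the trace distance.
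\end{abstract}

\section{Introduction}

An observer with limited access to a quantum system should assign to it more entropy than an observer who can measure everything. This idea goes back to von Neumann~\cite{vN}, and has been developed in recent years under the name of observational entropy~\cite{SDA}. Buscemi, Schindler, and \v{S}afr\'anek~\cite{BSS} related the additional entropy to the error of Bayesian retrodiction. Given a coarse-graining $\C$ of a $d$-dimensional system in the state $\rho$, they considered the coarse-grained state $\Rcg$ that the Petz map~\cite{Petz} infers from the outcome statistics and a uniform prior. Their main theorem reads
\begin{equation}\label{eq:BSS}
D(\rho\|\Rcg)\;\le\; S_\C(\rho)-S(\rho)\;\le\; T\ln(d-1)+h(T)\;,
\end{equation}
where $T$ is the trace distance between $\rho$ and $\Rcg$, and $h$ is the binary entropy.

The uniform prior does not exist in infinite dimension, and is not the natural choice at finite temperature. Observational entropy has therefore been extended to general priors $\gamma$~\cite{Bai,Nagasawa,SSGWJ}. In the version considered here~\cite{Bai,Nagasawa}, its excess $\Delta$ over von Neumann entropy is the loss of relative entropy to $\gamma$ caused by the measurement. The states with $\Delta=0$ have been completely characterized~\cite{Nagasawa}. When the prior does not commute with the measurement, much less is known about $\Delta>0$. The bound $\Delta\ge-2\ln F$, with $F$ the fidelity between $\rho$ and $\Rcg$, is a case of a conjecture of Seshadreesan, Berta, and Wilde~\cite{SBW}, and Bhattacharya disproved it with a qubit measurement~\cite{Bhattacharya}. Dimension-free bounds do hold for averages of rotated Petz maps~\cite{Junge,SBT}, but these produce a state other than $\Rcg$. The bounds available for the Petz map itself~\cite{CV,GW,Bhattacharya,Yang} have constants that depend on the states. The most recent one, due to Yang~\cite[Theorem~IV.5]{Yang}, applies to all channels and has the form $T^2\le K\Delta$. Its coefficient $K\ge4$ grows with the number of distinct eigenvalues, or with the logarithms of spectral ratios, of the states involved. On the converse side, Berta, Lami, and Tomamichel~\cite{BLT} extended the Fannes--Audenaert inequality~\cite{Audenaert} to general reference states. Their result gives $\Delta\le T\ln(M-1)+h(T)$ whenever $\rho\le M\gamma$ and $T\le1-1/M$.

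In this paper we show that, for measurements, the ordinary Petz map needs no state-dependent constant. For every faithful prior,
\begin{equation}\label{eq:intro-lower}
\Delta\;\ge\;2\ln\frac{1+\sqrt2}{1+\sqrt2\,F}\;\ge\;(2-\sqrt2)\,T^2\;.
\end{equation}
In particular, $K$ can be replaced by $1+1/\sqrt2\approx1.71$. We also find the exact form of the upper bound in~\eqref{eq:BSS}, namely
\begin{equation}\label{eq:intro-upper}
S_\C(\rho)-S(\rho)\;\le\;\frac{(d-1)\,T}{d-1-T}\,\ln\frac{d-1}{T}\;.
\end{equation}
This is attained for all $d\ge2$ and $0\le T\le1-1/d$, and it is strictly smaller than the Fannes--Audenaert expression inside that interval. It holds with $M$ in place of $d$ for every faithful prior commuting with $\rho$. For the other faithful priors we prove it only up to an additional term $(1-\ln2)T$.

Section~\ref{sec:definitions} fixes the notation and lists the known results that we use. Section~\ref{sec:recovery} establishes \eqref{eq:intro-lower} and \eqref{eq:intro-upper} as Theorem~\ref{thm:main}. Section~\ref{sec:uniform} shows that the relative entropy in~\eqref{eq:BSS} cannot be retained for any non-uniform prior, and Section~\ref{sec:tight} examines the tightness of our bounds. The more technical proofs are in the appendices.

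\section{Definitions and notation}\label{sec:definitions}

Except in Corollary~\ref{cor:infinite}, the Hilbert space has finite dimension $d$. We write $S(\rho)=-\Tr[\rho\ln\rho]$ for the von Neumann entropy, $D(\rho\|\sigma)=\Tr[\rho(\ln\rho-\ln\sigma)]$ for the Umegaki relative entropy, and $\Dkl$ for its classical counterpart. The uniform state is $u=\one/d$, and $A_+$ is the positive part of a Hermitian operator $A$. The trace distance $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1=\Tr(\rho-\sigma)_+$ and the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ satisfy $T^2\le1-F^2$~\cite{FvdG}. If the spectrum of a Hermitian operator $A$ lies in an interval of length $\lambda$, then
\begin{equation}\label{eq:test}
\Tr[A(\rho-\sigma)]\le\lambda\,T(\rho,\sigma)\;.
\end{equation}

A coarse-graining $\C$ enters only through its POVM $\{\Pi_i\}_i$, a finite family of positive operators summing to $\one$. Vanishing elements are discarded. A \emph{prior} is a faithful state $\gamma$, that is, a state with trivial kernel. Its eigenvalues are denoted by $\gamma_j$. The outcome probabilities are
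\[
p_i=\Tr[\Pi_i\,\rho]\;,\qquad q_i=\Tr[\Pi_i\,\gamma]>0\;.
\]

Besides the monotonicity of relative entropy under channels and the operator monotonicity of the logarithm, we use four known facts. The first is the operator Jensen inequality~\cite{HP}: for numbers $z_i>0$,
\begin{equation}\label{eq:jensen}
\ln\Big(\sum_iz_i\Pi_i\Big)\ge\sum_i(\ln z_i)\,\Pi_i\;.
\end{equation}
The second is the Gibbs variational principle, $\Tr[\rho H]+S(\rho)\le\ln\Tr e^H$ for Hermitian $H$. The third is Lieb's triple matrix inequality~\cite[Theorem~7]{Lieb}: for positive definite $A_1,A_2,A_3$,
\begin{equation}\label{eq:lieb}
\Tr e^{\ln A_1-\ln A_2+\ln A_3}\le\int_0^\infty\Tr\big[A_1(A_2+s)^{-1}A_3(A_2+s)^{-1}\big]\,ds\;.
\end{equation}
The fourth is Frenkel's integral formula~\cite{Frenkel}, in the form given in~\cite{HT}:
\begin{equation}\label{eq:frenkel}
D(\rho\|\gamma)=\int_1^\infty\Big(\frac1s\Tr(\rho-s\gamma)_++\frac1{s^2}\Tr(\gamma-s\rho)_+\Big)\,ds\;.
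\end{equation}

\section{The recovery inequality for a general prior}\label{sec:recovery}

We compare the following two objects.

\begin{definition}[Observational entropy with a prior~\cite{Bai,Nagasawa}]
The observational entropy of $\rho$, for the coarse-graining $\C$ and the prior $\gamma$, is $S_{\C,\gamma}(\rho):=-\Tr[\rho\ln\gamma]-\Dkl(p\|q)$. Its excess over the von Neumann entropy, also called the observational deficit, is
\[
\Delta:=S_{\C,\gamma}(\rho)-S(\rho)=D(\rho\|\gamma)-\Dkl(p\|q)\;.
\]
\end{definition}

\begin{definition}[Coarse-grained state~\cite{BSS,Bai,Nagasawa}]
The coarse-grained state is the output of the Petz map on the measurement statistics,
\[
\Rcg:=\sqrt\gamma\,X\sqrt\gamma\;,\qquad X:=\sum_i\frac{p_i}{q_i}\,\Pi_i\;.
\]
\end{definition}

For $\gamma=u$ these are the quantities $S_\C(\rho)$ and $\Rcg$ of~\eqref{eq:BSS}. Note that the channel which prepares $\sqrt\gamma\,\Pi_i\sqrt\gamma/q_i$ on input $i$ sends $p$ to $\Rcg$ and $q$ to $\gamma$.

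\begin{framed}
\begin{theorem}[Recovery inequality for a general prior]\label{thm:main}
Let $\gamma$ be a faithful prior, $\C$ a coarse-graining, and $\rho$ a state, all in finite dimension. Put $F=F(\rho,\Rcg)$ and $T=T(\rho,\Rcg)$. Then
\begin{equation}\label{eq:lower}
S_{\C,\gamma}(\rho)-S(\rho)\;\ge\; R(F):=2\ln\frac{1+\sqrt2}{1+\sqrt2\,F}\;\ge\;(2-\sqrt2)\,T^2\;.
\end{equation}
Conversely, let $M>1$ satisfy $\rho\le M\gamma$. Then $T\le M-1$. If $\rho$ and $\gamma$ commute,
\begin{equation}\label{eq:upper}
S_{\C,\gamma}(\rho)-S(\rho)\;\le\; U_M(T):=\frac{(M-1)\,T}{M-1-T}\,\ln\frac{M-1}{T}\;.
\end{equation}
Whether or not they commute,
\begin{equation}\label{eq:upper-general}
S_{\C,\gamma}(\rho)-S(\rho)\;\le\; T\ln\frac{e\,(M-1+T)}{2T}\;\le\; U_M(T)+(1-\ln2)\,T\;.
\end{equation}
At $T=0$ and $T=M-1$ these expressions are defined by continuity.
\end{theorem}
\end{framed}

\begin{remark}
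No commutativity is required of the POVM in any of the three bounds. One may always take $M=1/\min_j\gamma_j$ when $d\ge2$. For the uniform prior this is $M=d$, and \eqref{eq:upper} becomes~\eqref{eq:intro-upper} for all states and all coarse-grainings.
\end{remark}

\begin{remark}\label{rem:compare}
To compare the upper bounds, introduce
\begin{equation}\label{eq:g}
a:=\frac{T}{M-1}\;,\qquad g(y):=\frac{-y\ln y}{1-y}=\int_0^\infty\frac{y\,ds}{(y+s)(1+s)}\;.
\end{equation}
The integral shows that $g$ is concave with $g'>0$, and $g(0)=0$, $g(1)=1$. We have
\[
U_M(T)=(M-1)\,g(a)=T\Big[\ln\frac1a+g(a)\Big]\;,\qquad T\ln(M-1)+h(T)=T\Big[\ln\frac1a+g(1-T)\Big]\;.
\]
For $0<T<1-1/M$ one has $a<1-T$, so \eqref{eq:upper} is strictly smaller than the bounds obtained from~\cite{BSS,BLT}. In the first bound of~\eqref{eq:upper-general}, the term $g(a)$ is replaced by $1-\ln2+\ln(1+a)$. This is still below $g(1-T)$ when, for instance, $M\ge2$ and $T\le2/5$.
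\end{remark}

\begin{remark}
For the uniform prior, the lower bound in~\eqref{eq:BSS} is stronger than~\eqref{eq:lower}. It is recovered in the first step of the proof below, because the right-hand side of~\eqref{eq:first-step} equals $D(\rho\|\Rcg)$ whenever $X$ commutes with $\gamma$. Theorem~\ref{thm:uniform} will show that, for any other prior, no bound of that kind is valid for all coarse-grainings.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove~\eqref{eq:lower}. All its terms are continuous in $\rho$, so we may assume that $\rho$ is invertible. Then every $p_i$ is positive and $X$ is invertible. As in~\cite{BDW}, we use~\eqref{eq:jensen} to obtain $\Tr[\rho\ln X]\ge\Dkl(p\|q)$, that is,
\begin{equation}\label{eq:first-step}
\Delta\ge\Tr[\rho\,(\ln\rho-\ln\gamma-\ln X)]\;.
\end{equation}
The Gibbs principle, applied to $H=\frac12(\ln\rho+\ln\gamma+\ln X)$, now gives $e^{-\Delta/2}\le\Tr e^H$. We estimate this trace by Lieb's inequality, a step familiar from~\cite{LR,SBT}.

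Work in an eigenbasis of $\gamma$, and define
\[
Y:=\gamma^{1/4}X^{1/2}\gamma^{1/4}\;,\qquad t_{jk}:=\frac14\ln\frac{\gamma_j}{\gamma_k}\;,\qquad w_{jk}:=\Re\big[(\sqrt\rho)_{kj}\,Y_{jk}\big]\;.
\]
Since $\sqrt\rho$ and $Y$ are Hermitian, $w_{jk}$ and $|Y_{jk}|$ are symmetric in $j,k$, while $t_{jk}$ is antisymmetric. We have
\[
\int_0^\infty\frac{ds}{(\gamma_j^{-1/2}+s)(\gamma_k^{-1/2}+s)}=(\gamma_j\gamma_k)^{1/4}\,\frac{t_{jk}}{\sinh t_{jk}}\;,
\]
where $t/\sinh t$ is read as $1$ at $t=0$. Hence~\eqref{eq:lieb}, with $A_1=\rho^{1/2}$, $A_2=\gamma^{-1/2}$, and $A_3=X^{1/2}$, yields
\begin{equation}\label{eq:sum1}
e^{-\Delta/2}\le\sum_{j,k}w_{jk}\,\frac{t_{jk}}{\sinh t_{jk}}\;.
\end{equation}

The same coefficients $w_{jk}$ also control the unrotated state $\Rcg$. Indeed, the matrix $B:=\gamma^{1/2}X^{1/2}$ has entries $B_{jk}=e^{t_{jk}}Y_{jk}$ and satisfies $BB^\dagger=\Rcg$. By polar decomposition $F=\|\sqrt\rho\,B\|_1$. Symmetrizing in $j,k$, we find
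\begin{align}
F&\ge\Re\Tr[\sqrt\rho\,B]=\sum_{j,k}w_{jk}\cosh t_{jk}\;,\label{eq:sum2}\\
1&=\Tr[BB^\dagger]=\sum_{j,k}|Y_{jk}|^2\cosh2t_{jk}\;.\label{eq:sum3}
\end{align}
The three weights appearing in \eqref{eq:sum1}--\eqref{eq:sum3} are related by
\begin{equation}\label{eq:scalar}
\Big|(1+\sqrt2)\,\frac{t}{\sinh t}-\sqrt2\cosh t\Big|\le\sqrt{\cosh2t}\qquad(t\in\mathbb R)\;.
\end{equation}
To see this, note that the expression inside the modulus is at most $1$, because $t/\sinh t\le1\le\cosh t$. In the other direction, $2\cosh^2t-\cosh2t=1$ and $|\tanh t|\le|t|$ give
\[
\sqrt2\cosh t-\sqrt{\cosh2t}=\frac1{\sqrt2\cosh t+\sqrt{\cosh2t}}\le\frac1{\cosh t}\le\frac t{\sinh t}\;,
\]
which is more than is needed. Combining \eqref{eq:sum1}--\eqref{eq:scalar} with the Cauchy--Schwarz inequality, we obtain
\begin{align*}
(1+\sqrt2)\,e^{-\Delta/2}-\sqrt2\,F
&\le\sum_{j,k}\big|(\sqrt\rho)_{kj}\big|\,|Y_{jk}|\sqrt{\cosh2t_{jk}}\\
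&\le(\Tr\rho)^{1/2}\Big(\sum_{j,k}|Y_{jk}|^2\cosh2t_{jk}\Big)^{1/2}=1\;.
\end{align*}
This is $\Delta\ge R(F)$. Finally, $-\ln z\ge1-z$ gives
\begin{equation}\label{eq:linear}
R(F)\ge(4-2\sqrt2)(1-F)\;,
\end{equation}
and $2(1-F)\ge1-F^2\ge T^2$ completes the proof of~\eqref{eq:lower}.

\medskip
Consider next the converse. From $p_i\le Mq_i$ we get $\Rcg\le M\gamma$. Thus $\rho-\Rcg$ is dominated by the positive operator $M\gamma-\Rcg$, whose trace is $M-1$, and so $T\le M-1$. If $T=0$, monotonicity gives $D(\rho\|\gamma)=D(\Rcg\|\gamma)\le\Dkl(p\|q)$, so $\Delta=0$. From now on we may therefore assume that $a=T/(M-1)$ lies in $(0,1]$.

Suppose that $\rho$ and $\gamma$ have a common eigenbasis $\{\ket k\}$, with eigenvalues $\rho_k$ and $\gamma_k$. Draw a pair $(k,i)$ with probability $\gamma_k\bra k\Pi_i\ket k$, and consider the $[0,1]$-valued random variables
\[
x=x_k:=\frac{\rho_k}{M\gamma_k}\;,\qquad y=y_i:=\frac{p_i}{Mq_i}\;.
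\]
The marginals of $k$ and $i$ are $\gamma_k$ and $q_i$. With $\eta(z):=z\ln z$, direct substitution gives
\begin{equation}\label{eq:martingale}
\E[x\,|\,i]=y\;,\qquad\E[y]=\frac1M\;,\qquad\Delta=M\,\E[\eta(x)-\eta(y)]\;.
\end{equation}

Let $\mu+\lambda z$ be the tangent at $z=a$ to the function $g$ of~\eqref{eq:g}, so that $\lambda=g'(a)>0$. By concavity $g(z)\le\mu+\lambda z$ on $[0,1]$, and in particular $\mu\ge0$. The function $c\mapsto\ln c/(c-1)$ maps $(0,\infty)$ onto itself, so we can choose $c>0$ with $\ln c/(c-1)=\lambda$. Our test function is the divided difference
\[
\phi(z):=\frac{\eta(z)-\eta(c)}{z-c}=\int_0^1\big[1+\ln\big((1-s)c+sz\big)\big]\,ds\;.
\]
It is continuous, increasing, and concave on $[0,1]$, with $\phi(1)-\phi(0)=\lambda$. By~\eqref{eq:test},
\begin{equation}\label{eq:flux}
M\,\E[\phi(x)(x-y)]=\sum_k\phi(x_k)\,\bra k(\rho-\Rcg)\ket k\le\lambda T\;.
\end{equation}
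The reason for this choice of $\phi$ is the factorization
\[
Q(x,y):=\eta(x)-\eta(y)-\phi(x)(x-y)=(y-c)\,\big(\phi(x)-\phi(y)\big)\;,
\]
which follows from $\eta(z)=\eta(c)+(z-c)\phi(z)$. Fix an outcome $i$. If $y\ge c$, then $Q$ is concave in $x$, and $\E[Q\,|\,i]\le Q(y,y)=0$. If $y<c$, then $Q$ is convex in $x\in[0,1]$, and
\[
\E[Q\,|\,i]\le(1-y)\,Q(0,y)+y\,Q(1,y)=-\eta(y)-\lambda y(1-y)=(1-y)\big(g(y)-\lambda y\big)\;.
\]
In both cases $\E[Q\,|\,i]\le\mu(1-y)$. Averaging over $i$ and using \eqref{eq:martingale} and~\eqref{eq:flux}, we conclude that
\[
\Delta\le\lambda T+(M-1)\mu=(M-1)\,g(a)=U_M(T)\;,
\]
which is~\eqref{eq:upper}. The remaining bound~\eqref{eq:upper-general} is proved in Appendix~\ref{app:general}.
\end{proof}

Two extensions follow. The first goes beyond measurements.

\begin{corollary}\label{cor:channels}
Let $\mN$ be a positive trace-preserving map between finite-dimensional systems, let $\gamma$ be faithful, and suppose that $\mN(\rho)$ and $\mN(\gamma)$ commute. Then Theorem~\ref{thm:main} holds with the entropy excess replaced by $D(\rho\|\gamma)-D(\mN(\rho)\|\mN(\gamma))$, and with $\Rcg$ replaced by the Petz recovered state
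\[
\sqrt\gamma\;\mN^\dagger\big(\mN(\gamma)^{-1/2}\mN(\rho)\mN(\gamma)^{-1/2}\big)\sqrt\gamma\;,
\]
where inverses are taken on the support.
\end{corollary}

\begin{proof}
Apply the theorem to $\Pi_i=\mN^\dagger(\ketbra i)$, where $\{\ket i\}$ is a common eigenbasis of the two outputs.
\end{proof}

For a unital channel and $\gamma=u$, this gives $S(\mN(\rho))-S(\rho)\le U_d\big(T(\rho,\mN^\dagger\mN(\rho))\big)$, a converse to the entropy gain inequality of~\cite{BDW}. The second extension, proved in Appendix~\ref{app:infinite}, covers the systems for which no uniform prior exists.

\begin{corollary}\label{cor:infinite}
Let $\gamma$ be a faithful state on a separable Hilbert space, let $D(\rho\|\gamma)<\infty$, and let $\Pi$ be a POVM on any measurable space, with outcome measures $p$ and $q$. Then~\eqref{eq:lower} holds with left-hand side $D(\rho\|\gamma)-\Dkl(p\|q)$ and with
\[
\Rcg=\int\frac{dp}{dq}(\xi)\,\sqrt\gamma\,\Pi(d\xi)\sqrt\gamma\;.
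\]
\end{corollary}

\section{Relative entropy bounds single out the uniform prior}\label{sec:uniform}

One may ask whether the relative entropy in~\eqref{eq:BSS} could be kept for general priors, at the price of a small constant or of a different rule of retrodiction. Any recovery channel acts on the measurement statistics by preparing some state $\tau_i$ for each outcome $i$. We allow these states to depend arbitrarily on $\gamma$ and $\C$, but not on the unknown state $\rho$.

Counterexamples to relative entropy remainders with constant one are known for other channels~\cite{LW,FF}. The next theorem excludes every positive constant, for every non-uniform prior.

\begin{framed}
\begin{theorem}[No relative entropy remainder]\label{thm:uniform}
Let $\gamma\ne u$ be a faithful prior in finite dimension, and let $c>0$. There is a rank-one projective coarse-graining $\C$ such that no family of states $\{\tau_i\}_i$ satisfies
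\begin{equation}\label{eq:impossible}
S_{\C,\gamma}(\rho)-S(\rho)\ge c\,D\Big(\rho\,\Big\|\sum_ip_i\tau_i\Big)\qquad\text{for all states }\rho\;.
\end{equation}
\end{theorem}
\end{framed}

\begin{proof}
Order an eigenbasis of $\gamma$ so that $\gamma_1\ne\gamma_2$. For small $\theta>0$, measure in the basis
\[
\ket{\psi_1}=\cos\theta\,\ket1+\sin\theta\,\ket2\;,\qquad\ket{\psi_2}=-\sin\theta\,\ket1+\cos\theta\,\ket2\;,\qquad\ket{\psi_i}=\ket i\quad(i\ge3)\;,
\]
and suppose that~\eqref{eq:impossible} holds. The state $\rho=\gamma$ has $\Delta=0$, so $\sum_iq_i\tau_i=\gamma$. The state $\rho=\ketbra{\psi_i}$ gives the outcome $i$ with certainty, and has
\[
\Delta=\ln\bra{\psi_i}\gamma\ket{\psi_i}-\bra{\psi_i}\ln\gamma\ket{\psi_i}\;.
\]
For $i\ge3$ this vanishes, so $\tau_i=\ketbra i$. For $i=1,2$ it is at most $\kappa\theta^2$, where $\kappa>0$ depends only on $\gamma$. Hence
\[
-\bra{\psi_i}\ln\tau_i\ket{\psi_i}\le\varepsilon:=\kappa\theta^2/c\;,
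\]
and we take $\theta$ so small that $\varepsilon<1$.

Fix $i\in\{1,2\}$. The last inequality forces the largest eigenvalue of $\tau_i$ to be at least $e^{-\varepsilon}\ge1-\varepsilon$. Let $\ket v$ be a corresponding unit eigenvector. The other eigenvalues are at most $\varepsilon$, so the same inequality gives
\[
\big(1-|\braket v{\psi_i}|^2\big)\ln\frac1\varepsilon\le\varepsilon\;.
\]
The overlap of $\ket v$ with any unit vector orthogonal to $\ket{\psi_i}$ is thus at most $\sqrt{\varepsilon/\ln(1/\varepsilon)}$ in modulus. Splitting $\tau_i$ into its leading term and a remainder of norm at most $\varepsilon$, we find
\[
|\bra{\psi_1}\tau_i\ket{\psi_2}|\le\sqrt{\frac{\varepsilon}{\ln(1/\varepsilon)}}+\varepsilon\;.
\]
This matrix element vanishes for $i\ge3$, so the same bound holds for the average $\sum_iq_i\tau_i=\gamma$. But the bound is $o(\theta)$ as $\theta\to0$, whereas $|\bra{\psi_1}\gamma\ket{\psi_2}|=|\gamma_1-\gamma_2|\sin\theta\cos\theta$. For sufficiently small $\theta$ this is a contradiction.
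\end{proof}

\section{Tightness of the recovery inequality}\label{sec:tight}

We now show that~\eqref{eq:upper} cannot be improved in its nontrivial range, and that~\eqref{eq:lower} can be improved only by a small factor.

\begin{framed}
\begin{theorem}[Tightness]\label{thm:tight}\leavevmode
\begin{enumerate}
\item Let $1/M<1$ be an eigenvalue of a faithful prior $\gamma$. For every $T\in[0,1-1/M]$ there are a pure state $\rho\le M\gamma$ commuting with $\gamma$, and a coarse-graining with at most two outcomes, such that $T(\rho,\Rcg)=T$ and $\Delta=U_M(T)$.
\item For every $F_0\in[0,1]$ there is a sequence of finite-dimensional states, faithful priors, and projective coarse-grainings along which $F(\rho,\Rcg)\to F_0$ and $\lim\Delta\le1.4\,R(F_0)$.
\end{enumerate}
\end{theorem}
\end{framed}

\begin{remark}
At $T=1-1/M$ the function $U_M$ reaches the trivial bound $\Delta\le\ln M$, so the first part covers the whole range in which~\eqref{eq:upper} is informative. By the second part, any continuous function of the fidelity that could replace $R$ in~\eqref{eq:lower} is at most $1.4\,R$. In particular it is bounded. The inequality $\Delta\ge-2\ln F$ disproved in~\cite{Bhattacharya} therefore cannot be repaired by any constant factor.
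\end{remark}

The examples for the second part use priors whose eigenvalues lie on widely separated scales. They are supplied by the following lemma, proved in Appendix~\ref{app:triangular}.

\begin{lemma}\label{lem:triangular}
Let $\ket\psi=\sum_{j=1}^d\sqrt{r_j}\,\ket j$ be a unit vector. For each $j$, let $\ket{v_j}$ be a unit vector in the span of $\ket1,\dots,\ket j$, with $b_j:=|\braket j{v_j}|^2>0$. Then there is a sequence of faithful priors and rank-one projective coarse-grainings along which, for $\rho=\ketbra\psi$,
\[
\Delta\to-\sum_jr_j\ln(r_jb_j)\;,\qquad F(\rho,\Rcg)^2\to\sum_jr_j\,|\braket\psi{v_j}|^2\;.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For the first part, let $\ket1$ be an eigenvector of $\gamma$ with eigenvalue $1/M$. For $w\in[0,1]$, take
\[
\rho=\ketbra1\;,\qquad\Pi_1=(1-w)\ketbra1\;,\qquad\Pi_2=\one-\Pi_1\;.
\]
Then $p=(1-w,w)$, $p_1=Mq_1$, and $p_2=Ma\,q_2$ with $a:=w/(M-1+w)$. The state $\Rcg$ commutes with $\rho$ and equals $Ma\gamma$ on the orthogonal complement of $\ket1$. Hence $T=(M-1)a$, which runs through $[0,1-1/M]$ as $w$ runs through $[0,1]$. Since $w=(M-1)a/(1-a)$, we get
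\[
\Delta=\ln M-(1-w)\ln M-w\ln(Ma)=-w\ln a=(M-1)\,g(a)=U_M(T)\;.
\]

For the second part, let $\mathcal A$ be the closure of the set of pairs $(F,\Delta)$ attained in finite dimension with projective coarse-grainings. This set is convex. Indeed, given two examples and $0<w<1$, take the state $w\rho\oplus(1-w)\rho'$, the prior $w\gamma\oplus(1-w)\gamma'$, and the union of the two POVMs. The coarse-grained state is $w\Rcg\oplus(1-w)\Rcg'$, and both $F$ and $\Delta$ are averaged with weights $w$ and $1-w$.

We exhibit three points of $\mathcal A$. The choice $\rho=\gamma$ gives $(1,0)$. Lemma~\ref{lem:triangular}, with $r=(\frac14,\frac34)$, $\ket{v_1}=\ket1$, and $\ket{v_2}=(\ket2-\ket1)/\sqrt2$, gives
\[
F_1=\tfrac14\sqrt{7-3\sqrt3}=0.3357\ldots\;,\qquad\Delta_1=\tfrac{11}4\ln2-\tfrac34\ln3=1.082\ldots\;.
\]
For the third point take $r_1=2^{1-d}$ and $r_j=2^{j-1-d}$ for $2\le j\le d$, so that $r_j=\sum_{k<j}r_k$ for these $j$. Put $\ket{v_1}=\ket1$ and
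\[
\ket{v_j}=\frac1{\sqrt2}\Big(\ket j-\sum_{k<j}\sqrt{r_k/r_j}\,\ket k\Big)\qquad(j\ge2)\;.
\]
For $j\ge2$ these are unit vectors orthogonal to $\ket\psi$, with $b_j=\frac12$. The lemma gives the limits $F=r_1$ and $\Delta=-\sum_jr_j\ln r_j+(1-r_1)\ln2$. Letting $d\to\infty$ and using $\sum_{n\ge1}n2^{-n}=2$, we find $(0,3\ln2)\in\mathcal A$.

By convexity, $\mathcal A$ contains the graph of the piecewise linear function $L$ through these three points. It remains to check that $L\le1.4\,R$. On $[F_1,1]$ we have $L(F)\le1.63\,(1-F)$, while~\eqref{eq:linear} gives $1.4\,R(F)\ge1.64\,(1-F)$. On $[0,F_1]$ the convex function $R$ lies above its tangent at $F_1$, whose values at $0$ and $F_1$ exceed $1.62$ and $0.98$. Multiplied by $1.4$, these exceed $L(0)<2.08$ and $L(F_1)<1.09$, respectively.
\end{proof}

\section{Conclusion}

A small excess of observational entropy guarantees that the coarse-grained state is close to the true one, whatever the faithful prior. The guarantee
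\[
T(\rho,\Rcg)^2\le\Big(1+\frac1{\sqrt2}\Big)\big(S_{\C,\gamma}(\rho)-S(\rho)\big)
\]
concerns the ordinary Petz retrodiction and has an absolute constant. For a Gibbs prior, it is thus uniform in the temperature and in the size of the system. The stronger relative entropy guarantee of~\cite{BSS} is a special feature of the uniform prior. In the opposite direction, we determined the largest excess compatible with a given retrodiction error when state and prior commute.

Two questions remain open. We have located the best fidelity bound only between $R$ and $1.4\,R$. We also do not know whether~\eqref{eq:upper} holds for non-commuting $\rho$ and $\gamma$ without the additional term of~\eqref{eq:upper-general}.

\appendix

\section{Proof of the upper bound for non-commuting priors}\label{app:general}

We prove~\eqref{eq:upper-general} for $a=T/(M-1)\in(0,1]$. The pointwise estimate~\eqref{eq:pointwise} below follows the method of~\cite{BLT}. The gain comes from the integral estimate~\eqref{eq:integral}, which uses the specific form of $\Rcg$.

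Put $E(s):=\Tr(\rho-s\gamma)_+$ and $E_{\rm cl}(s):=\sum_i(p_i-sq_i)_+$. Both vanish for $s\ge M$. Substituting $s\to1/s$ in the second term of~\eqref{eq:frenkel}, and using $\Tr(s\gamma-\rho)_+=E(s)-(1-s)$, we can write
\begin{equation}\label{eq:frenkel2}
D(\rho\|\gamma)=\int_0^\infty\big[E(s)-(1-s)_+\big]\,\frac{ds}s\;.
\end{equation}
The same formula holds for $p$ and $q$. Therefore
\[
\Delta=\int_0^MG(s)\,\frac{ds}s\;,\qquad G:=E-E_{\rm cl}\;.
\]

The trace of the positive part of a Hermitian operator is subadditive, monotone in the operator order, and non-increasing under channels. This gives $G\ge0$, and also
\[
E(s)\le T+\Tr(\Rcg-s\gamma)_+\le T+E_{\rm cl}(s)\;.
\]
For $0\le s\le M$ we have $\rho-s\gamma\le(1-s/M)\rho$, so $E(s)\le1-s/M$, while $E_{\rm cl}(s)\ge1-s$. With $s_0:=Ma$, these estimates combine to
\begin{equation}\label{eq:pointwise}
0\le G(s)\le T\min\{1,s/s_0\}\;.
\end{equation}

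Next we compute the integral of $E$; the result is known~\cite{HT}, and we include a short derivation. Apply~\eqref{eq:frenkel2} to $\rho_\varepsilon=(1-\varepsilon)\gamma+\varepsilon\rho$. The integrand vanishes for $s\le1-\varepsilon$, and the substitution $s=1-\varepsilon+\varepsilon r$ gives
\[
D(\rho_\varepsilon\|\gamma)=\varepsilon^2\int_0^M\frac{E(r)-(1-r)_+}{1-\varepsilon+\varepsilon r}\,dr\;.
\]
On the other hand, the Taylor expansion in an eigenbasis of $\gamma$ is
\[
D(\rho_\varepsilon\|\gamma)=\frac{\varepsilon^2}2\Big(\sum_{j,k}\frac{|\rho_{jk}|^2}{\ell_{jk}}-1\Big)+O(\varepsilon^3)\;,
\]
where $\ell_{jk}=\int_0^1\gamma_j^s\gamma_k^{1-s}ds\ge\sqrt{\gamma_j\gamma_k}$ is the logarithmic mean. Let $Z:=\gamma^{-1/2}\rho\,\gamma^{-1/2}$. Comparing the coefficients of $\varepsilon^2$, we obtain
\[
2\int_0^ME(s)\,ds=\sum_{j,k}\frac{|\rho_{jk}|^2}{\ell_{jk}}\le\Tr[Z\rho]\;.
\]
By direct integration and the definition of $\Rcg$,
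\[
2\int_0^ME_{\rm cl}(s)\,ds=\sum_i\frac{p_i^2}{q_i}=\Tr[\rho X]=\Tr[Z\Rcg]\;.
\]
Since $0\le Z\le M\one$, Eq.~\eqref{eq:test} now yields
\begin{equation}\label{eq:integral}
\int_0^MG(s)\,ds\le\frac{MT}2\;.
\end{equation}

Finally, let $s_1:=(M+s_0)/2$, which lies in $[s_0,M]$. By \eqref{eq:pointwise} and~\eqref{eq:integral},
\begin{align*}
\Delta&\le\int_0^{s_1}G(s)\Big(\frac1s-\frac1{s_1}\Big)ds+\frac1{s_1}\int_0^MG(s)\,ds\\
&\le T\Big(\ln\frac{s_1}{s_0}+\frac{s_0}{2s_1}\Big)+\frac{MT}{2s_1}=T\Big(1+\ln\frac{1+a}{2a}\Big)\;.
\end{align*}
This is the first inequality in~\eqref{eq:upper-general}. The second follows from Remark~\ref{rem:compare}, because $\ln(1+a)\le a\le g(a)$.\qed

\section{Proof of Corollary~\ref{cor:infinite}}\label{app:infinite}

We must show that $D(\rho\|\gamma)\ge\Dkl(p\|q)+R(F(\rho,\Rcg))$. The last inequality in~\eqref{eq:lower} then follows as before.

Suppose first that there are finitely many outcomes. Let $P_n$ project onto the first $n$ eigenvectors of $\gamma$, and let $\rho^{(n)}$ and $\gamma^{(n)}$ be the normalized compressions of $\rho$ and $\gamma$ to its range. Monotonicity under the pinching $\{P_n,\one-P_n\}$, together with the chain rule for block-diagonal states, gives
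\[
D(\rho\|\gamma)\ge\Tr[P_n\rho]\;D(\rho^{(n)}\|\gamma^{(n)})\;.
\]
Apply Theorem~\ref{thm:main} to $\rho^{(n)}$, $\gamma^{(n)}$, and the POVM $\{P_n\Pi_iP_n\}_i$. As $n\to\infty$, we have $\Tr[P_n\rho]\to1$, the compressed states converge in trace norm, and the outcome probabilities converge to $p_i$ and $q_i>0$. Consequently the coarse-grained states
\[
\frac1{\Tr[P_n\gamma]}\sum_i\frac{p_i^{(n)}}{q_i^{(n)}}\,P_n\sqrt\gamma\,\Pi_i\sqrt\gamma\,P_n
\]
converge to $\Rcg$ in trace norm. The fidelity is continuous in this norm, so the inequality passes to the limit.

For a general POVM, faithfulness of $\gamma$ implies that $f:=dp/dq$ exists. The assignment $J(1_A):=\sqrt\gamma\,\Pi(A)\sqrt\gamma$ satisfies $\|J(1_A)\|_1=q(A)$. It therefore extends linearly to a contraction $J$ from $L^1(q)$ to the trace class, and the integral defining $\Rcg$ means $J(f)$. Take an increasing sequence of finite partitions generating the $\sigma$-algebra of $f$, and let $f_n$ be the conditional expectation of $f$ given the $n$th partition. By martingale convergence, $f_n\to f$ almost everywhere and in $L^1(q)$. The finite-outcome case, applied to the $n$th partition, gives
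\[
D(\rho\|\gamma)\ge\int f_n\ln f_n\,dq+R\big(F(\rho,J(f_n))\big)\;.
\]
Since $J(f_n)\to\Rcg$ in trace norm and $f_n\ln f_n\ge-1/e$, Fatou's lemma completes the proof.\qed

\section{Proof of Lemma~\ref{lem:triangular}}\label{app:triangular}

For $\varepsilon>0$, let $q_j$ be the probability distribution proportional to $\varepsilon^{2j}$. We use the average state of the ensemble $\{q_j,\ket{v_j}\}$ as the prior, and its pretty good measurement as the coarse-graining:
\[
\gamma:=\sum_jq_j\ketbra{v_j}\;,\qquad\ket{\pi_j}:=\sqrt{q_j}\,\gamma^{-1/2}\ket{v_j}\;,\qquad\Pi_j:=\ketbra{\pi_j}\;.
\]
The $\ket{v_j}$ are linearly independent, so $\gamma$ is faithful. The $d$ vectors $\ket{\pi_j}$ satisfy $\sum_j\Pi_j=\one$, so they form an orthonormal basis. Moreover, $\Tr[\Pi_j\gamma]=q_j$ and $\Rcg=\sum_jp_j\ketbra{v_j}$. In what follows $\varepsilon\to0$, with $d$ and the vectors $\ket\psi$, $\ket{v_j}$ fixed.

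Let $\Gamma:=\sum_jq_jb_j\ketbra j$. The vector $\sqrt{q_j}\,\Gamma^{-1/2}\ket{v_j}$ has $j$th component of modulus one. Its components with $k<j$ are $O(\varepsilon)$, and those with $k>j$ vanish. Hence $\Gamma^{-1/2}\gamma\,\Gamma^{-1/2}=\one+O(\varepsilon)$, that is,
\[
(1-\kappa\varepsilon)\,\Gamma\le\gamma\le(1+\kappa\varepsilon)\,\Gamma
\]
for some constant $\kappa$. Operator monotonicity of the logarithm gives $\ln\gamma=\ln\Gamma+O(\varepsilon)$ in operator norm.

For $k<j$, the Cauchy--Schwarz inequality and the lower bound on $\gamma$ give
\[
|\braket k{\pi_j}|^2\le q_j\,\bra k\gamma^{-1}\ket k=O(q_j/q_k)=O(\varepsilon^2)\;.
\]
The matrix $|\braket k{\pi_j}|^2$ is doubly stochastic, so for each $m$ its entries with $j\le m<k$ have the same sum as those with $k\le m<j$. All its off-diagonal entries are therefore $O(\varepsilon^2)$. It follows that $\Pi_j=\ketbra j+O(\varepsilon)$ and $p_j=r_j+O(\varepsilon)$.

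Since $F(\rho,\Rcg)^2=\bra\psi\Rcg\ket\psi$, the fidelity has the stated limit. Finally, $\ln q_j=O(\ln\frac1\varepsilon)$, and so
\begin{align*}
\Delta&=-\bra\psi\ln\gamma\ket\psi-\sum_jp_j\ln p_j+\sum_jp_j\ln q_j\\
&=-\sum_jr_j\ln b_j-\sum_jp_j\ln p_j+O\Big(\varepsilon\ln\frac1\varepsilon\Big)\;\longrightarrow\;-\sum_jr_j\ln(r_jb_j)\;,
\end{align*}
as required.\qed

\end{document}
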